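# On the stability of optimal completions of incomplete pairwise comparison matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

The completion of an incomplete pairwise comparison matrix with the smallest Perron eigenvalue is known to be unique exactly when the graph of the given comparisons is connected. We determine the connected graphs for which it is also stable, that is, Lipschitz continuous on the logarithmic scale over all positive values of the given entries. The completion is stable if and only if the graph is complete or contains no subdivision of any of five explicit graphs. The resulting eigenvector weights are stable if and only if the graph has no two vertex-disjoint cycles; for complete matrices this means order at most five. In every unstable case the worst-case condition number, for a fixed graph, grows exactly linearly with the Perron eigenvalue. For suitable highly inconsistent matrices, an arbitrarily small relative change of one comparison then changes the output by an arbitrarily large factor.

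**Keywords:** Incomplete pairwise comparison matrix, Perron eigenvalue, Condition number, Disjoint cycles, Forbidden subdivisions

## 1 Introduction

A pairwise comparison matrix is a positive $n\times n$ matrix $\mathbf A=[a_{ij}]$ with $a_{ij}a_{ji}=1$, where $a_{ij}$ estimates the ratio of the weights of objects $i$ and $j$. The **Eigenvector Method** (*EM*) of Saaty [18] takes the right Perron eigenvector as the vector of weights. The Perron eigenvalue satisfies $\lambda_{max}\ge n$, and its excess over $n$ measures inconsistency.

In an incomplete matrix [12], comparisons are given only along the edges of a graph $G$. Shiraishi, Obata and Daigo [19] proposed choosing the missing entries so that $\lambda_{max}$ is minimal. Bozóki, Fülöp and Rónyai [3] proved that this completion is unique if and only if $G$ is connected, and that the same criterion holds for the **Logarithmic Least Squares Method** (*LLSM*).

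Since judgements are imprecise, a further question follows existence and uniqueness. *Which graphs guarantee that small relative errors in the given comparisons cause only proportionally small relative errors in the result?* For *LLSM*, connectedness is again enough. Its weights are the geometric means of the weights obtained from the spanning trees [4], so logarithmic errors are multiplied by at most $n-1$. For *EM* the answer is different, and it depends on whether the result is the completed matrix or the weight vector.

Perturbations of the Perron eigenvector of a given matrix were studied by Elsner, Johnson and Neumann [8], and for reciprocal matrices by Vargas [22] and by Farkas and Rózsa [10]. It is classical that an eigenvector can be sensitive when its eigenvalue is nearly multiple. On the other hand, O'Cinneide [17] proved relative error bounds for stationary distributions of Markov chains that do not depend on the entries, and it is bounds of this kind that we seek. For incomplete matrices, Kułakowski, Prusak and Szybowski [15] relate sensitivity to indices of incompleteness, and Tsyganok, Kadenko and Andriichuk [21] compare the stability of particular comparison patterns. Csató, Ágoston and Bozóki [5] showed that the *EM* and *LLSM* completions coincide for $n\le4$, which implies stability of the completion in that case. Recent surveys are [2, 6]. We know of no earlier characterization of the stable graphs.

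Throughout, $G$ is connected and the given entries are arbitrary positive numbers. Section 2 defines the condition numbers and a configuration in $G$ called an obstruction.

Our first main result, in Section 3, is a bound valid for all connected graphs. Among matrices whose optimal eigenvalue is at most $\ell$, logarithmic errors are multiplied by at most $21n\ell$, both in the completion and in the ratios of the weights.

The second main result, in Section 4, states that the weights admit a bound independent of $\ell$ if and only if $G$ has no two vertex-disjoint cycles.

The third main result, in Section 5, states that the completion admits such a bound if and only if $G$ is complete or has no obstruction. In both theorems, whenever there is no such bound, the linear order in $\ell$ is attained. Hence no intermediate growth rate occurs.

Section 6 contains consequences and examples, and Section 7 concludes.

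## 2 Condition numbers and graph representation

### 2.1 Condition numbers

Let $G=(V,E)$ be a connected simple graph on $V=\{1,\dots,n\}$, $n\ge2$, and write $i\sim j$ for adjacency. Let $\mathcal A_G$ be the set of pairwise comparison matrices whose off-diagonal entries are given exactly on the edges of $G$. The complete graph is allowed.

By [3, Theorem 2], each $\mathbf A\in\mathcal A_G$ has a unique completion $\hat{\mathbf A}$ with minimal Perron eigenvalue. Let $\mathbf w$ and $\mathbf u$ be the right and left Perron eigenvectors of $\hat{\mathbf A}$, each with sum 1, and put

$$\Lambda(\mathbf A)=\lambda_{max}(\hat{\mathbf A}),\qquad \mathbf W(\mathbf A)=[w_i/w_j]. \tag{1}$$

Two known facts will be used.

- The Perron eigenvalue is a convex function of the logarithms of the entries [14, 1, 3]. Hence $\Lambda$, being a partial minimum, is a convex function of the logarithms of the given entries.
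- The Perron eigenvalue is at least the geometric mean of the entries along any directed cycle [3, Lemma 2].

For two matrices given in the same positions, let $d(\mathbf A,\mathbf A')$ be the maximum of $|\log a_{ij}-\log a'_{ij}|$ over these positions.

**Definition 1.** For $\ell\ge n$, the *condition numbers* of the completion and of the weights are

$$\kappa_G(\ell)=\sup\frac{d(\hat{\mathbf A},\hat{\mathbf A}')}{d(\mathbf A,\mathbf A')},\qquad \omega_G(\ell)=\sup\frac{d(\mathbf W(\mathbf A),\mathbf W(\mathbf A'))}{d(\mathbf A,\mathbf A')}, \tag{2}$$

where $\mathbf A\ne\mathbf A'$ range over the matrices of $\mathcal A_G$ with $\Lambda\le\ell$. The completion is *stable* on $G$ if $\kappa_G$ is bounded, and the weights are *stable* on $G$ if $\omega_G$ is bounded.

**Definition 2.** The completion *jumps* on $G$ if for every $T>1$ there is a constant $K$ with the following property. For all sufficiently large $\ell$, there are $\mathbf A,\mathbf A'\in\mathcal A_G$ that differ only in one comparison and its reciprocal, and satisfy

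$$\Lambda(\mathbf A),\Lambda(\mathbf A')\le\ell,\qquad d(\mathbf A,\mathbf A')\le K/\ell,\qquad d(\hat{\mathbf A},\hat{\mathbf A}')>\log T. \tag{3}$$

The weights *jump* on $G$ if the same holds with $\mathbf W(\mathbf A),\mathbf W(\mathbf A')$ in the last inequality.

A jump rules out uniform continuity, and it forces the corresponding condition number to grow at least linearly in $\ell$.

### 2.2 Obstructions

Cycles of $G$ have length at least three, and *disjoint* means vertex-disjoint. A cycle and its vertex set are denoted by the same letter.

**Definition 3.** An *obstruction* is a triple $(C_1,C_2,x)$, where $C_1,C_2$ are disjoint cycles, $x\notin C_1\cup C_2$, and some cycle of $G$ has three consecutive vertices $a,x,y$ with $a\in C_1$ and $y\notin C_1$.

The last condition says that $x$ has neighbours $a\in C_1$ and $y\notin C_1$ in the same component of $G-x$. The vertex $y$ may lie on $C_2$.

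Consider the following five graphs.

- $H_1$ is the disjoint union of a triangle and of two triangles sharing one vertex.
- $H_2$ is the disjoint union of a triangle and of a 5-cycle with one chord.
- $H_3,H_4,H_5$ consist of the triangles $123$ and $456$, the edge $14$, and a vertex $7$ whose neighbourhood is $\{1,4\}$, $\{1,5\}$ and $\{2,5\}$, respectively.

**Proposition 1.** A graph has an obstruction if and only if it contains a subdivision of one of $H_1,\dots,H_5$ as a subgraph.

**Proof of Proposition 1:** An obstruction amounts to disjoint cycles $C_1,C_2$ and a path $P$ that leaves $C_1$ and returns to it, possibly at the same vertex. The path has at least two inner vertices, none on $C_1$, and the first of them is not on $C_2$. Every subdivision of an $H_i$ contains this configuration.

Conversely, if $P$ avoids $C_2$, we have a subdivision of $H_1$ or $H_2$, according to whether the ends of $P$ coincide. Otherwise, take the part of $P$ up to its first vertex on $C_2$ and the part from its last vertex on $C_2$. These are internally disjoint paths between the cycles, and the first has length at least two. They give a subdivision of $H_3$, $H_4$ or $H_5$, according to whether they share two, one or no ends. $\square$

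**Example 1.** The graph of the $8\times8$ 'Buying a house' matrix of [3] is the union of the complete graphs on $\{1,2,4,6,8\}$ and $\{1,3,5,7\}$. The triangles $C_1=246$ and $C_2=357$ form an obstruction with $x=8$, as the cycle $2,8,1$ shows.

## 3 The sensitivity of the eigenvector method for incomplete matrices

We first write the optimality conditions in terms of the edges of $G$. For $\mathbf A\in\mathcal A_G$ and a positive vector $\mathbf z$, put $r_{ij}=\log(a_{ij}z_j/z_i)$ for $i\sim j$.

**Proposition 2.** The system

$$\lambda p_i=1+\sum_{j\sim i}(\cosh r_{ij}-1)p_j,\qquad \sum_{j\sim i}p_j\sinh r_{ij}=0\quad(i\in V),\qquad \sum_ip_i=1 \tag{4}$$

has a solution $(\mathbf z,\mathbf p,\lambda)$ with $\mathbf z,\mathbf p$ positive, unique up to the scaling of $\mathbf z$. For this solution, $\lambda=\Lambda(\mathbf A)$, $w_i\propto p_iz_i$ and $u_i\propto p_i/z_i$. Moreover, $\hat a_{ij}=z_i/z_j$ in every missing position, and $e^{r_{ij}}\le\lambda$ on every edge.

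**Proof of Proposition 2:** Consider any completion, with Perron eigenvalue $\lambda$ and eigenvectors $\mathbf w,\mathbf u$. The derivative of $\lambda$ with respect to $\log a_{ij}$, with reciprocity maintained, is a positive multiple of $u_ia_{ij}w_j-u_ja_{ji}w_i$ [13]. By convexity, the completion is optimal if and only if these derivatives vanish in all missing positions. This means that $a_{ij}=z_i/z_j$ there, where $z_i\propto\sqrt{w_i/u_i}$.

For a positive vector $\mathbf z$, the matrix $\mathbf B=[a_{ij}z_j/z_i]$ has a common right and left Perron eigenvector $\mathbf p$ exactly when $z_i\propto\sqrt{w_i/u_i}$. Thus optimality is equivalent to the existence of positive $\mathbf z,\mathbf p$ such that $b_{ij}=1$ in the missing positions and $\mathbf B\mathbf p=\mathbf B^T\mathbf p=\lambda\mathbf p$. With $\sum p_i=1$, the sum and the difference of these two equations are (4).

Existence and uniqueness now follow from those of $\hat{\mathbf A}$. Finally, multiplying $b_{ij}p_j\le\lambda p_i$ by $b_{ij}p_i\le\lambda p_j$ gives $b_{ij}\le\lambda$. $\square$

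**Remark 1.** The scaling that makes the two Perron eigenvectors equal is classical; see [20]. For complete matrices, $\mathbf z$ is the Perron geometric mean studied by Furtado and Johnson [11].

At the solution of (4), define for $i\sim j$

$$k_{ij}=p_ip_j\cosh r_{ij},\qquad c_{ij}=k_{ij}-p_ip_j,\qquad f_{ij}=p_ip_j\sinh r_{ij},$$

and let these numbers be zero for all other pairs. Put $m_i=\lambda p_i^2$. Then

$$0\le c_{ij}\le|f_{ij}|\le k_{ij},\qquad m_i=p_i+\sum_jc_{ij}\ge\sum_jk_{ij}. \tag{5}$$

The matrix $\mathbf F=[f_{ij}]$ is a *circulation* on $G$: it is skew-symmetric, supported on the edges, and has zero row sums. The total flow of a circulation out of any vertex set is zero. In particular, it vanishes on bridges.

For a directed cycle $Z$, let $\mathbf F_Z$ be the circulation that equals $1$ on the arcs of $Z$, $-1$ on their reverses, and $0$ elsewhere. Repeatedly removing a cycle of positive flow gives the usual decomposition

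$$\mathbf F=\sum_Z\varphi_Z\mathbf F_Z,\qquad \varphi_Z>0,\qquad \sum_{Z\text{ using the edge }ij}\varphi_Z=|f_{ij}|, \tag{6}$$

with at most $|E|$ terms.

Let $\mathbf L$ be the Laplacian matrix of $G$ with edge weights $k_{ij}$, and let $\mathbf M=\operatorname{diag}(m_i)-[c_{ij}]$. By (5), $\mathbf M$ is the sum of $\operatorname{diag}(p_i)$ and the Laplacian with weights $c_{ij}$, so it is positive definite.

**Proposition 3.** With the normalization $\prod z_i=1$, the solution of (4) is a smooth function of $\mathbf A$. Let the numbers $\log a_{ij}$ $(i\sim j)$ move with velocities $h_{ij}=-h_{ji}$, where $|h_{ij}|\le1$. Let $\zeta_i,\eta_i,\mu$ be the derivatives of $\log z_i,\log p_i,\log\lambda$. Then

$$\mathbf M\boldsymbol\eta-\mathbf F\boldsymbol\zeta=\mathbf s,\qquad \mathbf L\boldsymbol\zeta-\mathbf F\boldsymbol\eta=\mathbf q, \tag{7}$$

where $q_i=\sum_jk_{ij}h_{ij}$ and $s_i=\sum_jf_{ij}h_{ij}-\mu m_i$. Furthermore, $\sum_is_i=0$ and $|s_i|\le2m_i$.

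**Proof of Proposition 3:** Linearize (4) and multiply the equations belonging to $i$ by $p_i$. This gives (7) and $\mathbf p^T\boldsymbol\eta=0$. Summing the components of the first equation of (7), we get $\sum s_i=\mathbf p^T\boldsymbol\eta=0$. By (5), it follows that $|\mu|\le\max|h_{ij}|$ and $|s_i|\le2m_i$. Since $\mathbf F$ is skew-symmetric, (7) also gives

$$\boldsymbol\eta^T\mathbf M\boldsymbol\eta+\boldsymbol\zeta^T\mathbf L\boldsymbol\zeta=\mathbf s^T\boldsymbol\eta+\mathbf q^T\boldsymbol\zeta. \tag{8}$$

If all $h_{ij}=0$, then $\mu=0$ and $\mathbf s=\mathbf q=\mathbf 0$. Equation (8) and $\sum\zeta_i=0$ then force $\boldsymbol\eta=\boldsymbol\zeta=\mathbf 0$.

One equation in the middle group of (4) is redundant, because their sum with weights $p_i$ vanishes identically. After dropping it, we have $2n$ equations in $2n$ unknowns with a nonsingular Jacobian, and the implicit function theorem applies. $\square$

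Write $\|\cdot\|$ for the maximum norm and its operator norm, $\mathbf e_i$ for the unit vectors, and $\operatorname{osc}\mathbf v=\max v_i-\min v_i$. The set $\{\Lambda\le\ell\}$ is convex in logarithmic coordinates. Integration along segments therefore gives

$$\kappa_G(\ell)\le\max\{1,\sup\operatorname{osc}\boldsymbol\zeta\},\qquad \omega_G(\ell)\le\sup\operatorname{osc}(\boldsymbol\zeta+\boldsymbol\eta), \tag{9}$$

with suprema over this set and over all admissible velocities.

The next lemma collects standard facts about electrical networks (see [7] for the symmetric case). A proof is included because a nonsymmetric version is needed.

**Lemma 1.** Let $\mathbf N$ be a square matrix with nonpositive off-diagonal entries and zero row and column sums. Call $\sigma_{ij}=-(N_{ij}+N_{ji})/2$ the *conductance* of the pair $ij$, and assume that the pairs of positive conductance form a connected graph. For $a\ne b$, the equation $\mathbf N\mathbf v=\mathbf e_a-\mathbf e_b$ has a solution, unique up to an additive constant, and:

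(a) $v_b\le v_i\le v_a$ for all $i$;

(b) $v_a-v_b\le\sum_{ij\in P}1/\sigma_{ij}$ for every path $P$ from $a$ to $b$;

(c) if $\mathbf N$ is symmetric, then $\sigma_{ij}|v_i-v_j|\le1$ for all $i\ne j$.

**Proof of Lemma 1:** We have $\mathbf v^T\mathbf N\mathbf v=\sum_{i<j}\sigma_{ij}(v_i-v_j)^2$. Hence the kernel consists of the constant vectors, and the range consists of the vectors with sum zero.

The weighted digraph of $-\mathbf N$ is connected and has equal in- and out-weights at each vertex, so it is strongly connected. For $i\ne a$, the value $v_i$ is at most a weighted mean of the values at the out-neighbours of $i$. The maximum therefore propagates to $a$, and likewise the minimum to $b$. This proves (a).

Part (b) follows from $v_a-v_b=\mathbf v^T\mathbf N\mathbf v$ and the Cauchy–Schwarz inequality along $P$. For (c), suppose $v_i>v_j$, and sum the equations over the vertices whose value is at least $v_i$. This expresses $1$ as a sum of nonnegative terms, one of which is $\sigma_{ij}(v_i-v_j)$. $\square$

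From now on, $t$ denotes a vertex at which the vector $\mathbf p$ of (4) is maximal.

**Theorem 1:** For every connected graph $G$ and every $\ell\ge n$, both $\kappa_G(\ell)$ and $\omega_G(\ell)$ are at most $21n\ell$.

**Proof of Theorem 1:** The left side of (8) is at least $\sum_ip_i\eta_i^2+\sum_{ij\in E}k_{ij}(\zeta_i-\zeta_j)^2$. Also,

$$\mathbf q=\sum_{ij\in E}k_{ij}h_{ij}(\mathbf e_i-\mathbf e_j). \tag{10}$$

Apply the Cauchy–Schwarz inequality to the right side of (8). Using (5) and $\lambda p_t\ge1$, we obtain

$$\sum_ip_i\eta_i^2\le\sum_i\frac{s_i^2}{p_i}+\sum_{ij\in E}k_{ij}\le4\lambda^2p_t^2+\frac{\lambda p_t}2\le9\lambda^2p_t^2 .$$

Hence $\xi_i=\sum_{j\sim i}p_j\eta_j$ satisfies $|\xi_i|\le3\lambda p_t$, and $g_i=s_i-p_i\xi_i$ satisfies $|g_i|\le5\lambda p_ip_t$.

Put $\nu_i=1-\sum_{j\sim i}p_j>0$. Then $(\mathbf M\boldsymbol\eta)_i=(\mathbf L\boldsymbol\eta)_i+p_i\nu_i\eta_i+p_i\xi_i$. In the variables $\boldsymbol\alpha=\boldsymbol\zeta+\boldsymbol\eta$ and $\boldsymbol\beta=\boldsymbol\zeta-\boldsymbol\eta$, system (7) becomes

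$$\begin{aligned}((\mathbf L-\mathbf F)\boldsymbol\alpha)_i+\tfrac12p_i\nu_i(\alpha_i-\beta_i)&=q_i+g_i,\\ ((\mathbf L+\mathbf F)\boldsymbol\beta)_i+\tfrac12p_i\nu_i(\beta_i-\alpha_i)&=q_i-g_i.\end{aligned}$$

Its $2n\times2n$ matrix satisfies the assumptions of Lemma 1. The network consists of two copies of $G$ with conductances $k_{ij}$, in which the two copies of each vertex $i$ are joined with conductance $p_i\nu_i/2$. We estimate the oscillation of $(\boldsymbol\alpha,\boldsymbol\beta)$ by superposition.

By (10) and Lemma 1, each edge in each copy contributes at most $1$.

The two copies of $i$ are joined by a path whose reciprocal conductances have sum at most $4/(p_ip_t)$. Indeed, if $i=t$ or $i\not\sim t$, then $\nu_i\ge p_t$ and the direct link suffices. Otherwise we pass through the two copies of $t$ and use $k_{it}\ge p_ip_t$. Thus each $g_i$ contributes at most $20\lambda$.

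The total oscillation is at most $2|E|+20n\lambda\le21n\lambda$. Since $\boldsymbol\zeta=(\boldsymbol\alpha+\boldsymbol\beta)/2$, the theorem follows from (9). $\square$

## 4 Stability of the weights

**Theorem 2:** Let $G$ be connected.

(a) If $G$ has no two disjoint cycles, then $\omega_G$ is bounded by a constant depending only on $n$.

(b) Otherwise the weights jump on $G$, and $\omega_G(\ell)=\Theta(\ell)$ as $\ell\to\infty$.

Each part rests on two lemmas, which are stated in the generality needed for Section 5.

### 4.1 The upper bound

In this subsection, the constants in $O(\cdot)$ depend only on $n$. Let $\mathbf L^+$ be the Moore–Penrose inverse of $\mathbf L$. If $\mathbf v$ is either $\mathbf L^+(\mathbf e_a-\mathbf e_b)$ or $\mathbf M^{-1}(\mathbf e_a-\mathbf e_b)$, then

$$\|\mathbf v\|\le v_a-v_b,\qquad |v_i-v_j|\le2/k_{ij}\quad(i\sim j). \tag{11}$$

For $\mathbf L^+$, this follows from Lemma 1 and $\sum v_i=0$. For $\mathbf M^{-1}$, apply Lemma 1 to the network with conductances $c_{ij}$ and an additional vertex $0$, which has $v_0=0$ and is joined to each $i$ with conductance $p_i$. Part (a) gives the first inequality. Part (c) gives $c_{ij}|v_i-v_j|\le1$ and $|v_i|\le1/p_i$, whence $k_{ij}|v_i-v_j|\le1+p_i+p_j\le2$.

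For $a\in V$, define

$$\mathbf v^a=m_a\mathbf M^{-1}(\mathbf e_a-\mathbf e_t).$$

**Lemma 2.** We have $\|\mathbf L^+\mathbf F\|=O(1)$, and

$$\|\boldsymbol\zeta\|=O\big(1+\max_a\|\mathbf L^+\mathbf F\mathbf v^a\|\big),\qquad \|\boldsymbol\zeta\|+\|\boldsymbol\eta\|=O\big(1+\max_a\|\mathbf v^a\|\big).$$

**Proof of Lemma 2:** Since $\mathbf F$ is a circulation, every vector $\mathbf y$ satisfies

$$\mathbf F\mathbf y=\sum_{ij\in E}f_{ij}(y_i+y_j)(\mathbf e_i-\mathbf e_j).$$

By (5), (10) and (11), the norms of $\mathbf L^+\mathbf F$, $\mathbf M^{-1}\mathbf F$ and $\mathbf L^+\mathbf q$ are therefore at most $4|E|$.

Eliminating $\boldsymbol\eta=\mathbf M^{-1}\mathbf s+\mathbf M^{-1}\mathbf F\boldsymbol\zeta$ from (7) gives

$$(\mathbf I+\mathbf Q)\boldsymbol\zeta=\mathbf L^+\mathbf q+\mathbf L^+\mathbf F\mathbf M^{-1}\mathbf s,\qquad \mathbf Q=\mathbf L^+(\mathbf F^T\mathbf M^{-1}\mathbf F).$$

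The entries of $\mathbf Q$ are $O(1)$. As a product of two positive semidefinite matrices, $\mathbf Q$ has nonnegative real eigenvalues, so $\det(\mathbf I+\mathbf Q)\ge1$. Cramer's rule gives $\|(\mathbf I+\mathbf Q)^{-1}\|=O(1)$.

Finally, Proposition 3 shows that $\mathbf M^{-1}\mathbf s=\sum_a(s_a/m_a)\mathbf v^a$, with coefficients of absolute value at most $2$. Both estimates follow. $\square$

**Lemma 3.** For each $a\in V$, either $\|\mathbf v^a\|=O(1)$, or there are disjoint cycles $C_1\ni a$ and $C_2\ni t$ all of whose edges satisfy $k_{ij}\ge m_a/(4|E|)$.

**Proof of Lemma 3:** If $\lambda p_a\le2$, then $\|\mathbf v^a\|\le m_a(1/p_a+1/p_t)\le4$.

Otherwise $p_i<m_i/2$ for $i\in\{a,t\}$, and (5) gives $\sum_j|f_{ij}|\ge m_i/2\ge m_a/2$. By (6), this sum equals $2\sum_{Z\ni i}\varphi_Z$. So each of $a,t$ lies on a cycle $Z$ with $\varphi_Z\ge m_a/(4|E|)$, and $k_{ij}\ge\varphi_Z$ on the edges of that cycle.

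If the two cycles are disjoint, we have the second alternative. If they meet, their union contains a path from $a$ to $t$, and (11) gives $\|\mathbf v^a\|=O(1)$. $\square$

**Proof of Theorem 2(a):** The second alternative of Lemma 3 is excluded. Apply Lemma 2 and (9). $\square$

### 4.2 Two competing cycles

Let $C_1,C_2$ be disjoint cycles. Orient them, write $i^+$ for the successor of $i$, and put $U=V\setminus(C_1\cup C_2)$. Fix a circulation $\mathbf F^0$ on $G$. We construct matrices in which the two cycles are almost equally inconsistent, by prescribing the circulation

$$\mathbf F=\frac\lambda2(\mathbf F_{C_1}+\mathbf F_{C_2})+\frac1\lambda\mathbf F^0.$$

Here $O(\cdot)$ and $o(\cdot)$ refer to $\lambda\to\infty$ with all other parameters fixed. The vector $\mathbf p$ below is not normalized to sum 1.

**Lemma 4.** For large $\lambda$ there is a vector $\mathbf p\in(0,2]^n$ such that the pairwise comparison matrix $\mathbf B$ with entries

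$$b_{ij}=\frac{f_{ij}+\sqrt{f_{ij}^2+p_i^2p_j^2}}{p_ip_j}$$

satisfies $\mathbf B\mathbf p=\mathbf B^T\mathbf p=\lambda\mathbf p$. It is the optimal completion of its restriction $\mathbf A\in\mathcal A_G$, its entries in the missing positions equal $1$, and:

(a) $p_i=1+O(1/\lambda)$ for $i\notin U$, while $1\le\lambda p_i\le2n+(\sum_j|f^0_{ij}|)^{1/2}$ for $i\in U$;

(b) $b_{ii^+}=\lambda+O(1)$ for $i\notin U$, and $b_{ij}\to1$ if $i,j\notin U$ are not consecutive on $C_1$ or $C_2$;

(c) $b_{ij}$ and $b_{ji}$ are $O(1)$ if $i\in U$ and $j\notin U$.

**Proof of Lemma 4:** Put $d_i=\sum_j|f_{ij}|$. For $i\notin U$ we have $d_i=\lambda+O(1/\lambda)$, and for $i\in U$ we have $d_i=\sum_j|f^0_{ij}|/\lambda$. Consider the map

$$\Phi_i(\mathbf p)=\Big(\frac1\lambda\sum_{j=1}^n\sqrt{f_{ij}^2+p_i^2p_j^2}\Big)^{1/2}$$

on the box where $1/2\le p_i\le2$ for $i\notin U$ and $1/\lambda\le p_i\le2$ for $i\in U$. On this box $1\le\sum p_j\le2n$, so

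$$\max\{d_i,p_i\}\le\lambda\Phi_i(\mathbf p)^2\le d_i+2np_i. \tag{12}$$

For large $\lambda$, the box is therefore mapped into itself. By Brouwer's theorem there is a fixed point $\mathbf p$.

The fixed point equation and $\sum_jf_{ij}=0$ give both eigenvector equations. Since $f_{ij}=0$ implies $b_{ij}=1$, Proposition 2 with $\mathbf z=(1,\dots,1)$ shows that $\mathbf B=\hat{\mathbf A}$. Part (a) follows from (12) and the definition of the box. Parts (b) and (c) follow from (a) and the formula for $b_{ij}$. $\square$

Now fix $\Delta>0$. Obtain $\mathbf A'$ from $\mathbf A$ by multiplying the entry on one arc of $C_2$ by $e^\delta$ and its reciprocal by $e^{-\delta}$. The geometric mean along $C_2$ shows that

$$\Lambda(\mathbf A')\ge(\lambda-O(1))e^{\delta/|C_2|}.$$

Since $\Lambda$ is continuous and $\Lambda(\mathbf A)=\lambda$, we can choose $\delta$ so that

$$\Lambda(\mathbf A')=\lambda+\Delta,\qquad 0<\delta=O(1/\lambda). \tag{13}$$

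Below, $a'_{ij}$ denotes the entries of $\hat{\mathbf A}'$, and $\mathbf w,\mathbf u$ are its Perron eigenvectors with sum 1. Note that $\mathbf B$ and $\mathbf p$ do not depend on $\Delta$.

**Lemma 5.** Let $T\ge2$ and $\Delta\ge12nT$. Suppose that, along a sequence $\lambda\to\infty$, the entries of $\hat{\mathbf A}'$ in the missing positions lie in $[1/T,T]$. Then for all large $\lambda$ in the sequence there is $\gamma\ge\Delta$ such that

$$\frac1{3T\gamma}\le w_i,u_i\le\frac{3T}\gamma\quad(i\in C_1),\qquad \frac1{3n}\le w_i,u_i\le1\quad(i\in C_2). \tag{14}$$

Moreover, $w_i\ge c_0p_i$ for $i\notin C_1$, where $c_0>0$ depends neither on $\lambda$ nor on $\Delta$.

**Proof of Lemma 5:** We first show that $U$ carries almost no weight. If $U\neq\emptyset$, let $\theta=\max_{j\in U}w_j/p_j$ be attained at $i$. In row $i$ of the eigenvector equation, the missing positions and the columns outside $U$ contribute $O(1)$. In the remaining positions $a'_{ij}=b_{ij}$. Hence

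$$\theta\lambda p_i\le(\lambda+\Delta)w_i\le\theta\sum_{j\in U}b_{ij}p_j+O(1)=\theta\Big(\lambda p_i-\sum_{j\notin U}b_{ij}p_j\Big)+O(1).$$

By Lemma 4(a), (c) and reciprocity, the last sum is bounded away from zero. So $\theta=O(1)$, and $w_j=O(1/\lambda)$ on $U$.

On each of the two cycles, $(\lambda+\Delta)w_i\ge a'_{ii^+}w_{i^+}$ gives $w_i\ge(1-o(1))w_{i^+}$. Going around the cycle, we see that $w_i/w_j\to1$ whenever $i,j$ lie on the same cycle.

For $i\in C_1$, put $R_i=\sum_{j\ne i^+}a'_{ij}w_j$. By Lemma 4(b), (c) and the estimate on $U$, for large $\lambda$ we have

$$\frac1T\sum_{j\in C_2}w_j\le R_i\le2T.$$

Let $\rho\le\lambda$ be the geometric mean of the entries $b_{ii^+}$ along $C_1$, and put $\gamma=\lambda+\Delta-\rho\ge\Delta$. The positive numbers

$$\lambda+\Delta-R_i/w_i=b_{ii^+}w_{i^+}/w_i\qquad(i\in C_1)$$

have geometric mean $\rho$. Consequently,

$$\min_{i\in C_1}R_i/w_i\le\gamma\le\max_{i\in C_1}R_i/w_i.$$

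The right inequality gives $w_i\le2T/\gamma$ for one vertex of $C_1$. Hence $w_i\le3T/\gamma\le1/(4n)$ for all of them. It follows that $\sum_{j\in C_2}w_j\ge1/2$ for large $\lambda$, which yields the bound on $C_2$. The left inequality now gives $w_i\ge1/(2T\gamma)$ for one vertex of $C_1$, and hence $w_i\ge1/(3T\gamma)$ for all of them.

The same argument applies to the transposed matrices, with the cycles reversed and with the same $\mathbf p$, $\rho$ and $\gamma$. This proves (14) for $\mathbf u$.

The last assertion is clear on $C_2$. For $i\in U$, take $j\in C_2$ and $\lambda\ge\Delta$. Then $2\lambda w_i\ge a'_{ij}w_j\ge a'_{ij}/(3n)$. Here $a'_{ij}$ is bounded below and $\lambda p_i$ is bounded above by positive constants independent of $\lambda$ and $\Delta$. $\square$

**Proof of Theorem 2(b):** Take $\mathbf F^0=\mathbf 0$. All given entries of $\mathbf A'$ outside the edges of $C_1$ and $C_2$ then equal $1$. Let $\mathbf z$ be the vector that Proposition 2 associates with $\mathbf A'$. That proposition gives $a'_{ii^+}z_{i^+}/z_i\le\lambda+\Delta$, so $z_{i^+}/z_i\le1+o(1)$. Thus the values of $\log z_i$ on each cycle span an interval of length $o(1)$.

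Suppose that a number $\tau$ strictly between $\min\log z_i$ and $\max\log z_i$ lies in neither interval. Every edge leaving the set $\{i:\log z_i>\tau\}$ then has given entry $1$, and so carries strictly negative outward flow in the circulation associated with $\mathbf A'$. At least one such edge exists, because $G$ is connected. This is impossible.

Hence $\operatorname{osc}(\log\mathbf z)=o(1)$, and the entries of $\hat{\mathbf A}'$ in the missing positions tend to $1$. Lemma 5 applies with $T=2$ and any $\Delta\ge24n$. For $i\in C_1$ and $j\in C_2$ it gives $w_i/w_j\le18n/\Delta$. The corresponding ratio for $\mathbf A$ is $p_i/p_j\to1$.

Since $\Delta$ can be chosen arbitrarily large, (13) with $\ell=\lambda+\Delta$ shows that the weights jump. Theorem 1 gives the matching upper bound. $\square$

**Corollary 1.** For complete pairwise comparison matrices of order $n$, the eigenvector weights are stable if and only if $n\le5$.

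**Remark 2.** The graphs without two disjoint cycles were described completely by Lovász [16]. They include the wheels, $K_5$, the graphs $K_{3,m}$ with any edges added inside the class of size three, and the graphs in which one vertex meets every cycle.

## 5 Stability of the $\lambda_{max}$-optimal completion

In the proof of Theorem 2(b), the weights jump while the completed entries barely move. Whether the completion can also jump depends on how the rest of the graph is attached to the two cycles.

**Theorem 3:** Let $G$ be connected.

(a) If $G$ is complete or has no obstruction, then $\kappa_G$ is bounded by a constant depending only on $n$.

(b) Otherwise the completion jumps on $G$, and $\kappa_G(\ell)=\Theta(\ell)$ as $\ell\to\infty$.

Thus the completion is stable on a connected non-complete graph if and only if the graph contains no subdivision of $H_1,\dots,H_5$.

Two graph theoretic lemmas are needed, one for each part.

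**Lemma 6.** Suppose that $G$ has no obstruction. Let $C_1,C_2$ be disjoint cycles, let $U=V\setminus(C_1\cup C_2)$, and let $Z$ be any cycle.

(a) If $Z$ meets $C_1\cup C_2$, then for every $x\in Z\cap U$, the two neighbours of $x$ along $Z$ lie on the same $C_i$.

(b) If $Z\subseteq U$, then after all bridges of $G$ are deleted, the component containing $Z$ contains neither $C_1$ nor $C_2$.

**Proof of Lemma 6:** (a) Let $x$ be the first vertex of a maximal arc of $Z$ inside $U$. Its predecessor lies on some $C_i$. So does its successor, since otherwise $(C_i,C_{3-i},x)$ would be an obstruction.

(b) Let $D$ be a maximal 2-edge-connected subgraph of $G[U]$ containing $Z$. If the claim fails, some edge with exactly one end $x$ in $D$ is not a bridge of $G$, and so lies on a cycle. By the maximality of $D$, that cycle meets $C_1\cup C_2$.

By (a), $x$ has two neighbours on one $C_i$. Together with an arc of $C_i$, it forms a cycle $C'$. The vertex $x$ also lies on a cycle of $D$; let $x,x',x''$ be consecutive on that cycle. Since $x',x''\in U\setminus\{x\}$, the triple $(C',C_{3-i},x')$ is an obstruction, a contradiction. $\square$

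**Lemma 7.** If a non-complete graph has an obstruction, then it has an obstruction $(C_1,C_2,x)$ such that $x$ has a non-neighbour other than itself, and every vertex outside $C_1\cup C_2\cup\{x\}$ has a non-neighbour on $C_2$.

**Proof of Lemma 7:** Call a vertex *universal* if it is adjacent to all others. Suppose that the third member of every obstruction is universal, and fix an obstruction $(C_1,C_2,x)$.

Let $j\in C_i$ have a neighbour $y\notin C_i\cup\{x\}$. Replacing $j$ by $x$ on $C_i$ gives a cycle $C'$, and the triangle $x,j,y$ shows that $(C',C_{3-i},j)$ is an obstruction. So every such $j$ is universal.

Some vertex of $C_1$ has such a neighbour, because the component of $G-x$ containing $C_1$ has a vertex outside $C_1$. That vertex of $C_1$ is universal. The observation then applies to every vertex of $C_2$, and in turn to every vertex of $C_1$. Any remaining vertex $j$ forms a triangle with a vertex of $C_1$ and a vertex of $C_2$, so $(C_1,C_2,j)$ is an obstruction and $j$ is universal. The graph is therefore complete, a contradiction.

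Now take an obstruction in which $x$ is not universal, and replace $C_2$ by a longest cycle disjoint from $C_1\cup\{x\}$. A further vertex adjacent to all of $C_2$ could be inserted into $C_2$, so there is none. $\square$

**Proof of Theorem 3(a):** If $G$ is complete, then $\hat{\mathbf A}=\mathbf A$. Assume that $G$ has no obstruction. We use the notation of Section 4.1, with constants depending only on $n$.

By (9) and Lemma 2, it suffices to prove $\|\mathbf L^+\mathbf F\mathbf v\|=O(1)$ for each $\mathbf v=\mathbf v^a$. This is immediate in the first alternative of Lemma 3, so let $C_1\ni a$ and $C_2\ni t$ be the cycles of the second alternative.

The vector $\mathbf L^+\mathbf F\mathbf v$ has sum zero, so it is enough to bound the differences of its components. By (6), it suffices to show that

$$\varphi_Z\,\boldsymbol\psi^T\mathbf F_Z\mathbf v=O(1) \tag{15}$$

for every cycle $Z$ of the decomposition and every $\boldsymbol\psi=\mathbf L^+(\mathbf e_i-\mathbf e_j)$.

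Let $\operatorname{osc}_Z$ denote the oscillation over the vertices of $Z$. For any vectors $\mathbf y,\mathbf y'$,

$$\mathbf y^T\mathbf F_Z\mathbf y'=\sum_{(i,j)\text{ arc of }Z}(y_iy'_j-y_jy'_i),\qquad |\mathbf y^T\mathbf F_Z\mathbf y'|\le n\operatorname{osc}_Z\mathbf y\,\operatorname{osc}_Z\mathbf y'. \tag{16}$$

The inequality holds because $\mathbf F_Z\mathbf y'$ is supported on $Z$, has sum zero, and has components bounded by $\operatorname{osc}_Z\mathbf y'$. Since $k_{ij}\ge\varphi_Z$ along $Z$, (11) gives

$$\operatorname{osc}_Z\boldsymbol\psi=O(1/\varphi_Z),\qquad \operatorname{osc}_Z\mathbf v=O(m_a/\varphi_Z). \tag{17}$$

We distinguish three cases.

*Case 1: $\varphi_Z\ge m_a$.* Then (15) follows directly from (16) and (17).

*Case 2: $Z$ avoids $C_1\cup C_2$.* On bridges we have $c_{ij}\le|f_{ij}|=0$. Thus $\mathbf M$ is block diagonal with respect to the components that remain after the bridges are deleted. By Lemma 6(b), the block of $Z$ contains neither $a$ nor $t$. Hence $\mathbf v$ vanishes on $Z$, and the left side of (15) is zero.

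*Case 3: $\varphi_Z<m_a$ and $Z$ meets $C_1\cup C_2$.* Obtain $\bar{\boldsymbol\psi}$ and $\bar{\mathbf v}$ from $\boldsymbol\psi$ and $\mathbf v$ by replacing all values on $C_1$ by the value at $a$, and all values on $C_2$ by the value at $t$. By Lemma 3 and (11),

$$\|\boldsymbol\psi-\bar{\boldsymbol\psi}\|=O(1/m_a),\qquad\|\mathbf v-\bar{\mathbf v}\|=O(1).$$

In particular, $\operatorname{osc}_Z\bar{\boldsymbol\psi}=O(1/\varphi_Z)$. Write

$$\boldsymbol\psi^T\mathbf F_Z\mathbf v=(\boldsymbol\psi-\bar{\boldsymbol\psi})^T\mathbf F_Z\mathbf v+\bar{\boldsymbol\psi}^T\mathbf F_Z(\mathbf v-\bar{\mathbf v})+\bar{\boldsymbol\psi}^T\mathbf F_Z\bar{\mathbf v}.$$

The first two terms are $O(1/\varphi_Z)$ by (16) and (17).

The third term is zero. In its expansion (16), an arc with both ends on the same $C_i$ contributes nothing. The two arcs at a vertex outside $C_1\cup C_2$ cancel, by Lemma 6(a). The remaining arcs run from $C_1$ to $C_2$ and back equally often, so they cancel as well. This proves (15). $\square$

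**Proof of Theorem 3(b):** Take an obstruction $(C_1,C_2,x)$ as in Lemma 7, and fix $T\ge2$. Let $X$ be the vertex set of the component of $G-x$ containing $C_1$. Let $Y$ be the nonempty set of neighbours of $x$ in $X\setminus C_1$, and let $a\in C_1$ be a neighbour of $x$. For each $y\in Y$, choose a directed cycle $Z_y$ that runs through $a,x,y$ and returns to $a$ inside $X$.

Apply the construction of Section 4.2 with

$$R=3nT^4,\qquad S=8nR,\qquad \mathbf F^0=S^2\sum_{y\in Y}\mathbf F_{Z_y}.$$

All flow into $x$ now comes from $C_1$. We shall see that, once the perturbation has removed most of the weight from $C_1$, the flow at $x$ cannot be balanced unless the completion changes.

Since $\sum_j|f^0_{xj}|\le2nS^2$, Lemma 4(a) gives $\lambda p_x\le4nS$. For $y\in Y$, it follows that

$$p_yb_{xy}\ge\frac{2f_{xy}}{p_x}=\frac{2S^2}{\lambda p_x}\ge4R,\qquad\text{and hence}\qquad b_{xy}\ge2R. \tag{18}$$

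By Lemma 4(c), there is a constant $K_0$, independent of $\lambda$ and $\Delta$, such that $b_{jx}\le K_0$ for all $j\in C_1$.

Let $\Delta\ge12nT$. Suppose that, along a sequence $\lambda\to\infty$, all entries of $\hat{\mathbf A}'$ in the missing positions lie in $[1/T,T]$. Put $z_i^2=w_i/u_i$. By (14), for large $\lambda$ the numbers $z_i^2$ and $z_i^{-2}$ are at most $9T^2$ on $C_1$ and at most $3n$ on $C_2$. In a missing position, $z_i/z_j=a'_{ij}\in[1/T,T]$. The non-neighbours provided by Lemma 7 therefore give

$$R^{-1}\le z_i^2\le R\qquad\text{for all }i\in V.$$

Every edge leaving $X$ ends at $x$. In the circulation associated with $\mathbf A'$, the total flow on these edges is zero. The given entries at $x$ were not perturbed, so by Proposition 2 this condition reads

$$\sum_{j\in X,\ j\sim x}w_j\Big(b_{xj}-b_{jx}\frac{z_x^2}{z_j^2}\Big)=0. \tag{19}$$

By (18) and Lemma 5, the term of each $y\in Y$ is at least

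$$w_y\Big(b_{xy}-\frac{R^2}{b_{xy}}\Big)\ge\tfrac34c_0p_yb_{xy}\ge3c_0R.$$

All other terms belong to vertices of $C_1$. By (14), each of them is at least $-3TK_0R^2/\Delta$. Hence (19) is impossible if

$$\Delta>\max\{12nT,\ nTK_0R/c_0\}.$$

Such a $\Delta$ can be fixed in advance, because $K_0$ and $c_0$ do not depend on it.

With this $\Delta$, for every sufficiently large $\lambda$, some entry of $\hat{\mathbf A}'$ in a missing position lies outside $[1/T,T]$. The corresponding entry of $\hat{\mathbf A}=\mathbf B$ is $1$. Together with (13), this proves (3) for $\ell=\lambda+\Delta$. Theorem 1 gives the matching upper bound. $\square$

## 6 Consequences and examples

**Corollary 2.** Let $G$ be connected and not complete.

(a) If $n\le6$, then the completion is stable. This bound on $n$ is best possible.

(b) If $G$ is 2-connected and has minimum degree at least three, then the completion is stable if and only if every two disjoint cycles together cover $V$.

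(c) If $|E|>3n-3$, then the completion jumps. For every $n\ge5$ there is a non-complete connected graph with $3n-6$ edges on which it is stable.

**Proof of Corollary 2:** (a) An obstruction needs seven vertices, and $H_3$ is connected and has seven.

(b) The covering condition clearly excludes obstructions. Conversely, suppose that $G$ has no obstruction, but that disjoint cycles $C_1,C_2$ do not cover $V$. By 2-connectivity, an outside vertex adjacent to $C_i$ has all its neighbours on $C_i$. As $G$ is connected, some $j\in C_1$ is therefore adjacent to $C_2$. By symmetry we may also assume that some outside vertex $x$ has all its neighbours on $C_1$.

Two neighbours of $x$ differ from $j$. The arc of $C_1$ that joins them and avoids $j$ forms a cycle $C'$ with $x$. The vertex $j$ has neighbours both on and off $C_2$, and $G-j$ is connected. So $(C_2,C',j)$ is an obstruction, a contradiction.

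(c) We show by induction that every graph without an obstruction has at most $3(n-1)$ edges. This is trivial for $n\le6$. If the graph is not 2-connected, split it into two smaller subgraphs with at most one common vertex. If it has a vertex of degree at most two, delete that vertex.

Otherwise, by the argument of (b), no subgraph $G-j$ has two disjoint cycles. A graph on $m\ge6$ vertices without two disjoint cycles has at most $3m-6$ edges [9, 16]. Summing over $j$, we obtain

$$(n-2)|E|\le n(3n-9)<(n-2)(3n-3).$$

For the last statement, join a triangle completely to $n-3$ independent vertices. Every cycle of this graph uses at least two vertices of the triangle, so there are no two disjoint cycles. $\square$

Theorems 2 and 3 divide the connected graphs into three classes, illustrated in Table 1. In the best–worst graph, two objects are compared with each other and with all the others, and there are no further comparisons.

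| Graphs | $\kappa_G(\ell)$ | $\omega_G(\ell)$ |
|---|---|---|
| graphs with $n\le5$, trees, wheels, best–worst graphs | bounded | bounded |
| $K_6$ minus an edge, the cube, $K_{4,4}$, the Petersen graph | bounded | $\Theta(\ell)$ |
| $K_n$ minus an edge for $n\ge7$, the graph of Example 1 | $\Theta(\ell)$ | $\Theta(\ell)$ |

Table 1. Condition numbers of the completion and of the weights

**Example 2.** The jump of the weights can be computed exactly. Let the connected graph $G$ contain the triangles $123$ and $456$. Put

$$a_{12}=a_{23}=a_{31}=\theta_1,\qquad a_{45}=a_{56}=a_{64}=\theta_2,$$

and let all other given comparisons be $1$. System (4) is solved by $\mathbf z=(1,\dots,1)$ and by the vector $\mathbf p=\mathbf w$ that equals $P_i$ on the $i$-th triangle and $1/\lambda$ elsewhere, where

$$\frac1{P_i}=\lambda-\Big(\theta_i+\frac1{\theta_i}-2\Big)>0,\qquad 3P_1+3P_2+\frac{n-6}\lambda=1. \tag{20}$$

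For $n=6$, the ratio $\varrho=w_4/w_1$ therefore satisfies

$$3\Big(\varrho-\frac1\varrho\Big)=\Big(\theta_2+\frac1{\theta_2}\Big)-\Big(\theta_1+\frac1{\theta_1}\Big).$$

If $\theta_1=\theta_2=1000$, then $\varrho=1$. Raising $\theta_2$ by three per cent gives $\varrho\approx10.1$.

For large $n$, the same effect is compatible with a small inconsistency index $(\lambda-n)/(n-1)$. Prescribe $\lambda=n+\sqrt n$ and a fixed ratio $\varrho=P_2/P_1$. Then (20) gives $1/P_i=O(\sqrt n)$, and it is solved by $\theta_i=n+O(\sqrt n)$. The matrices obtained for $\varrho=1$ and $\varrho=10$ are at distance $O(n^{-1/2})$, and the inconsistency index of both tends to zero.

## 7 Conclusion

Connectedness of the comparison graph guarantees a unique answer for both *EM* and *LLSM*, but it guarantees stability only for *LLSM*. For *EM* on a connected graph, the weights are stable exactly when no two cycles are disjoint. The completion is stable exactly when the graph is complete or contains no subdivision of $H_1,\dots,H_5$. In all other cases the worst-case amplification of errors is proportional to the optimal eigenvalue.

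The matrices that realize the jumps have large entries, far outside the scale from $1/9$ to $9$. For a fixed graph and a bounded scale, $\Lambda$ is bounded, and Theorem 1 gives a finite Lipschitz constant. The classification is therefore most relevant when the comparisons are measured ratios with no bound known in advance.

Two quantitative questions remain open. The constants in Theorems 2(a) and 3(a) come from Cramer's rule, and we do not know whether they can be taken polynomial in $n$. We also do not know whether the factor $n$ in Theorem 1 can be removed.
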